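# A short proof of the convergence theorems for the oracular non-local Poisson filter on Hölder images

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin, Grama and Liu showed that an oracular non-local filter restores a $\beta$-Hölder image from $n$ Poisson counts with mean square error $O(n^{-\beta/(\beta+1)})$, if the search window has the right size and the bandwidth is not too small. We prove this theorem in a few lines, under a weaker bandwidth condition. The same lines give its stability under non-random errors of order $n^{-\beta/(\beta+1)}$ in the squared similarity. We also shorten the proof of their theorem on the estimated similarity. As a complement, we treat the realisable filter at interior points, with a non-random bandwidth bounded away from zero, and determine the patch exponents for which it keeps this rate on all $\beta$-Hölder images.

**Keywords** non-local means · Poisson shot noise · oracle estimator · rate of convergence

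## 1 Introduction

An image taken in weak light is an array of small photon counts, whose variance changes with the brightness. One way to denoise it is to stabilize the variance [1] and then use a filter designed for Gaussian noise. Another is to adapt to the Poisson law the non-local means of Buades *et al.* [4], which average pixels with similar neighbourhoods; see Deledalle *et al.* [5]. Risk bounds for non-local means on piecewise smooth images with additive white noise are given by Arias-Castro *et al.* [2].

Jin, Grama and Liu [9] take the second way. Their main theorem says that, for a $\beta$-Hölder image and a suitable window and bandwidth, an oracle filter has risk $O(n^{-\beta/(\beta+1)})$, the usual minimax order. Two further theorems concern errors in the similarity function and its estimation from patches. The earlier proofs of the oracle rate known to us, in [9] and in the preprints [7, 8], share one plan. Bias and variance are written as quotients of exponential sums. The denominators are bounded by a Taylor expansion, and the numerator of the bias by the monotonicity of $\tau e^{-\tau^2/H^2}$ on $[0,H/\sqrt2]$.

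In this paper we show that these estimates can be dropped. Every weighted mean over the search window has a small enough bias, so it suffices that no weight is much larger than another. This holds for the oracle weights and for their perturbations, so one argument gives the first two theorems of [9]. Likewise, for the third theorem, the bias of the patch statistic needs no analysis: its mean and its target are both small.

Bounding the variance of a linear smoother by its largest weight is a textbook device [10, Section 1.6]. Our contribution is to observe that nothing more is needed here. Apart from the complementary Theorem 4, the proofs use only the elementary properties of expectation and variance.

Section 2 treats the oracle and Section 3 the realisable filter. Section 4 concludes, and Section 5 contains the proofs. Theorems 1–3 carry the same numbers as in [9].

## 2 The oracle estimator

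### 2.1 Poisson noise model and notation

Let $\mathbf I_0=[0,1]^2$, $\mathbf I=\{0,\frac1N,\dots,\frac{N-1}N\}^2$ and $n=N^2$. The image $u:\mathbf I_0\to[0,\Gamma]$ satisfies, for some $L>0$ and $\beta\in(0,1]$,
$$|u(x)-u(y)|\le L\|x-y\|_\infty^\beta,\qquad x,y\in\mathbf I_0. \tag{1}$$
The observations $v(x)$, $x\in\mathbf I$, are independent Poisson variables with means $u(x)$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$, and $r_n=n^{-\beta/(\beta+1)}$.

Fix odd integers $D,d<N$, and put $\Delta=\frac{D-1}{2N}$ and $\delta=\frac{d-1}{2N}$. For $x_0\in\mathbf I_0$, let $x_0'$ be the nearest pixel whose coordinates do not exceed those of $x_0$. The search window is
$$W=\{x\in\mathbf I:\|x-x_0'\|_\infty\le\Delta\}.$$
For every $x_0\in\mathbf I_0$, corners included,
$$\operatorname{card}W\ge D^2/4,\qquad |u(x)-u(x_0)|\le B:=L(\Delta+1/N)^\beta\quad(x\in W). \tag{2}$$
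Since $D=2N\Delta+1$, the choice $\Delta\asymp n^{-1/(2\beta+2)}$ gives
$$B^2\asymp\Delta^{2\beta}\asymp D^{-2}\asymp r_n. \tag{3}$$

### 2.2 Oracle estimator

Let $H$ be a non-random bandwidth function with $\gamma=\inf H>0$, and let $\rho(x_0',x)=|u(x)-u(x_0')|$ be the similarity function. The oracle of [9] is
$$u^*(x_0)=\sum_{x\in W}w(x)v(x),\qquad 
w(x)=\frac{e^{-\rho^2(x_0',x)/H^2(x_0')}}{\sum_{y\in W}e^{-\rho^2(x_0',y)/H^2(x_0')}}. \tag{4}$$

**Theorem 1** *Let $u$ satisfy (1), let $\Delta\asymp n^{-1/(2\beta+2)}$, and let $\gamma\ge cL\Delta^\beta$ for a constant $c>0$. Then, uniformly in $x_0\in\mathbf I_0$,*
$$\mathbb E\big(u^*(x_0)-u(x_0)\big)^2=O(r_n). \tag{5}$$

In [9] the constant must satisfy $c>\sqrt2$, a restriction that comes from the monotonicity argument.

**Theorem 2** *Under the hypotheses of Theorem 1, the bound (5) still holds when $\rho^2$ is replaced in (4) by a non-random function $\bar\rho^2$ with $|\bar\rho^2-\rho^2|\le Cr_n$ on $W$, where $C$ is a constant.*

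Both theorems are proved in Section 5.1.

By conditioning, $\bar\rho^2$ may also be random and independent of $v$. Such a restriction is implicit in [9], whose proof applies the bias–variance formula for fixed weights, and it cannot be omitted. Indeed, take $u\equiv1$, $H\equiv2L\Delta^\beta$ and $\bar\rho^2(x_0',x)=H^2\mathbf 1_{\{v(x)=0\}}=O(r_n)$. By the law of large numbers, the filter then tends in probability to $(1-e^{-1}+e^{-2})^{-1}\ne1$.

## 3 Non-local Poisson shot noise filter

### 3.1 Construction of the filter

Let $P=\{t\in N^{-1}\mathbb Z^2:\|t\|_\infty\le\delta\}$, a set of $d^2$ offsets. When a patch $x+P$ leaves $\mathbf I$, the image is continued by reflection, as in [9, Section 4.1]. It does not matter whether the edge pixels are repeated. For $x_0\in\mathbf I$ and $x\in W$, put
$$Z_t=\big(v(x_0+t)-v(x+t)\big)^2-v(x_0+t)-v(x+t),\qquad T_x=\frac1{d^2}\sum_{t\in P}Z_t. \tag{6}$$
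The estimator of [9, (23)] is $\hat\rho^2(x_0,x)=T_x^+$. The realisable filter $\hat u$ is (4) with $\hat\rho^2$ in place of $\rho^2$.

**Theorem 3** *Let $u$ satisfy (1). There is a constant $C_\Gamma$, depending only on $\Gamma$, such that for all $x_0\in\mathbf I$ and $x\in W$,*
$$\|\hat\rho^2(x_0,x)-\rho^2(x_0,x)\|_2\le L^2\Delta^{2\beta}+C_\Gamma/d. \tag{7}$$
*If moreover $\Delta\asymp n^{-1/(2\beta+2)}$ and $\delta\asymp n^{-\alpha}$ with $\frac{1-\beta}{2\beta+2}<\alpha<\frac12$, then for every $c>0$,*
$$\max_{x_0\in\mathbf I}\max_{x\in W}\mathbb P\Big\{|\hat\rho^2(x_0,x)-\rho^2(x_0,x)|>c\,n^{\alpha-1/2}\sqrt{\ln n}\Big\}=O\Big(\frac1{\ln n}\Big). \tag{8}$$

The proof is in Section 5.2. It keeps from [9] the count of dependent terms, and a bias bound of order $\Delta^{2\beta}$ already appears for Gaussian noise in [7, (42)]. It dispenses with the expansion into signal and noise, the quoted bias lemma and the explicit Poisson moments. It also covers the border of the image and the whole stated range of $\alpha$, whereas the last step in [9] uses the stronger condition $\alpha>\frac1{2(\beta+1)^2}$.

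### 3.2 Convergence of the filter

A comment following Theorem 3 in [9] infers that $\hat u$ has risk $O(r_n)$ throughout the above range of $\alpha$. Theorems 2 and 3 do not give this, because $\hat\rho^2$ depends on $v$, and because $n^{\alpha-1/2}$ is of larger order than $r_n$ in that range. The next result shows that the assertion is false in general and gives a correct version. Set
$$\alpha_0=\frac{\beta+2}{4\beta+4}\in\Big(\frac{1-\beta}{2\beta+2},\frac12\Big).$$

**Theorem 4** *Fix $x_0\in(0,1)^2$. Let $\Delta\asymp n^{-1/(2\beta+2)}$ and $\delta\asymp n^{-\alpha}$ with $0<\alpha<\frac12$.*

*(i) If $u$ satisfies (1), and $H$ is non-random and bounded below by a positive constant independent of $n$, then*
$$\mathbb E\big(\hat u(x_0)-u(x_0)\big)^2=O(r_n+d^{-4}).$$
*This is $O(r_n)$ when $\alpha\le\alpha_0$.*

*(ii) If $\alpha>\alpha_0$, $u\equiv1$ and $H\equiv1$, then for large $n$ the risk is at least a positive constant times $d^{-4}$. In particular it is not $O(r_n)$.*

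The proof, in Section 5.3, plays no part in those of Theorems 1–3. The results [7, Theorem 3] and [8, Theorem 3] concern modified filters, which compute the weights on one half of the pixels and average over the other half. No splitting is made here. We use instead a covariance identity from the theory of stable algorithms, due to Feldman and Vondrák [6] and Bousquet *et al.* [3, Section 5].

## 4 Conclusion

For Hölder images, with the window and bandwidth of Theorem 1, the oracle rate follows from two facts: the window is small, and the weights are comparable. The Gaussian shape of the kernel plays no further role, and the plain average over the window has the same rate. In the setting of Theorem 4, the realisable filter keeps this rate for all images and bandwidths exactly when $d^2$ is at least of order $D$. That theorem does not cover border points, vanishing bandwidths, or the data-dependent bandwidth used in the experiments of [9].

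## 5 Appendix: Proofs of the main results

### 5.1 Proof of Theorems 1 and 2

Theorem 1 is the case $C=0$ of Theorem 2. By (1), $0\le\rho^2\le L^2\Delta^{2\beta}$ on $W$. Hence the exponents $\bar\rho^2(x_0',x)/H^2(x_0')$, $x\in W$, lie in an interval of length
$$K=(L^2\Delta^{2\beta}+2Cr_n)/\gamma^2,$$
and $K=O(1)$ by (3) and the hypothesis on $\gamma$. Thus $w(x)\le e^Kw(y)$ for all $x,y\in W$, and averaging over $y$ gives $w(x)\le e^K/\operatorname{card}W$. The weights are positive and sum to one, so independence and (2) yield
$$\mathbb E\big(u^*(x_0)-u(x_0)\big)^2=\Big(\sum_{x\in W}w(x)\big(u(x)-u(x_0)\big)\Big)^2+\sum_{x\in W}w(x)^2u(x)\le B^2+\frac{4\Gamma e^K}{D^2}.$$
By (3) this is $O(r_n)$. ∎

*Remark.* The same bound holds if the search window is reflected at the border instead of being cut. It then has $D^2$ sites, and each pixel occupies at most four of them.

### 5.2 Proof of Theorem 3

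For integers $j,k\ge0$, both $(j-k)^2$ and $j+k$ lie in $[0,j^2+k^2]$. Therefore
$$|Z_t|\le v(x_0+t)^2+v(x+t)^2,\qquad\text{and so}\qquad\|Z_t\|_p\le M_p, \tag{9}$$
where $M_p<\infty$ depends only on $p$ and $\Gamma$.

If $x=x_0$, then $\hat\rho^2=\rho^2=0$. Let $x\ne x_0$, and suppose first that both patches lie in $\mathbf I$. A Poisson variable has variance equal to its mean, so
$$\mathbb EZ_t=\big(u(x_0+t)-u(x+t)\big)^2. \tag{10}$$
Hence $\mathbb ET_x$ and $\rho^2$ both lie in $[0,L^2\Delta^{2\beta}]$. The term $Z_t$ shares a pixel with $Z_s$ only for $s=t$ or $s=t\pm(x-x_0)$, so $\operatorname{Var}T_x\le3M_2^2/d^2$. Since $\rho^2\ge0$,
$$\|T_x^+-\rho^2\|_2\le\|T_x-\rho^2\|_2\le|\mathbb ET_x-\rho^2|+\sqrt{\operatorname{Var}T_x}\le L^2\Delta^{2\beta}+\sqrt3\,M_2/d.$$

At the border only the constant changes. Folding the reflected sites back onto $\mathbf I$ does not increase distances. As $d<N$, a pixel occurs at most four times in each patch, so the count $3$ becomes $16$. Formula (10) holds for the folded sites unless they coincide, and in that case $\mathbb EZ_t\in[-2\Gamma,0]$. If they coincide, then in a coordinate where $x$ and $x_0$ differ, the midpoint of $x_0+t$ and $x+t$ lies on a mirror line. This determines that coordinate of $t$, so it happens for at most $d$ offsets and adds at most $2\Gamma/d$ to the bias. Thus (7) holds with $C_\Gamma=4M_2+2\Gamma$.

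Finally, $1/d\asymp n^{\alpha-1/2}$, and $\alpha>\frac{1-\beta}{2\beta+2}$ gives $r_n\le n^{\alpha-1/2}$. By (3), the right side of (7) is $O(n^{\alpha-1/2})$. Markov's inequality for the square gives (8). ∎

### 5.3 Proof of Theorem 4

Take $n$ so large that $\operatorname{card}W=D^2$ and all patches centred in $W$ lie in $\mathbf I$. Define $T_x$ by (6) at the pixel $x_0'$, and put
$$\varepsilon_x=v(x)-u(x),\quad a_x=e^{-T_x^+/H^2(x_0')}\in(0,1],\quad A=\frac1{D^2}\sum_{x\in W}a_x,\quad R=\frac1{D^2}\sum_{x\in W}a_x\varepsilon_x.$$
By (2), $|\hat u(x_0)-u(x_0)|\le B+|R|/A$. Also $d^{-4}\asymp n^{4\alpha-2}$, which is $O(r_n)$ if and only if $\alpha\le\alpha_0$.

*Part (i): the numerator.* For a function $X$ of the counts, let $X^y$ be its value when $v(y)$ is set to $0$. Put $b_x=a_x^x$. A given count enters at most two terms of $T_x$, and the bound (9) survives setting counts to $0$. The map $s\mapsto e^{-s^+/H^2(x_0')}$ has Lipschitz constant at most $\gamma^{-2}=O(1)$. Hence, uniformly in $x$ and $y$,
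$$\|a_x-b_x\|_4=O(d^{-2}),\qquad\|b_x-b_x^y\|_4=O(d^{-2}). \tag{11}$$
For $x\ne y$, as in [3, 6],
$$\mathbb E[b_xb_y\varepsilon_x\varepsilon_y]=\mathbb E\big[(b_x-b_x^y)(b_y-b_y^x)\varepsilon_x\varepsilon_y\big]=O(d^{-4}).$$
The equality holds because, in each of the three added products, one of the centred variables $\varepsilon_x,\varepsilon_y$ is independent of the remaining factors. The bound follows from (11) and Hölder's inequality. Since $\mathbb E[b_x^2\varepsilon_x^2]\le\Gamma$, the average $D^{-2}\sum_xb_x\varepsilon_x$ has second moment $O(D^{-2}+d^{-4})$. By (11) it differs from $R$ by $O(d^{-2})$ in $L^2$. Therefore
$$\mathbb ER^2=O(D^{-2}+d^{-4}). \tag{12}$$

*Part (i): the denominator.* We use the Marcinkiewicz–Zygmund inequality (see [3, Section 2.2]): for $p\ge2$ and independent centred variables $\xi_1,\dots,\xi_k$,
$$\|\xi_1+\dots+\xi_k\|_p\le3\sqrt{2kp}\,\max_i\|\xi_i\|_p.$$
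For $x\ne x_0'$, colour the offsets alternately along each progression $t+\mathbb Z(x-x_0')$. The $Z_t$ of one colour involve disjoint pairs of pixels, so they are independent. With (9) this gives $\|T_x-\mathbb ET_x\|_p=O(1/d)$ for each fixed $p\geq 2$.

Let $G$ be the event that $T_x\le1$ for all $x\in W$. We have $T_{x_0'}\le0$, and $\mathbb ET_x\le L^2\Delta^{2\beta}\le\frac12$ for large $n$. Markov's inequality with a large enough $p$ gives $\mathbb P(G^c)=O(nd^{-p})=O(n^{-3})$.

On $G$ we have $A\ge e^{-1/\gamma^2}$. In all cases $|R|/A\le\max_{x\in W}|\varepsilon_x|$, and this maximum has fourth moment $O(n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E(R/A)^2\le e^{2/\gamma^2}\,\mathbb ER^2+O(n^{-1}).$$
Together with (3) and (12), this proves (i).

*Part (ii).* Here $|\hat u(x_0)-1|=|R|/A\ge|R|$. Let $F=\{v(x_0')=0\}$, and consider a pixel $x\in W$ whose patch is disjoint from that of $x_0'$.

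The variable $S=d^{-2}\sum_{t\ne0}Z_t$ is independent of $(v(x_0'),v(x))$, and its law does not depend on $x$. Its terms are independent, identically distributed, centred and non-constant. By the central limit theorem, $\mathbb P(0\le S\le1)\ge\frac13$ for large $n$.

On $F$ we have $a_x=f(v(x))$, where
$$f(k)=\exp\big(-(S+k(k-1)/d^2)^+\big)$$
is non-increasing on the integers $k\ge0$. Since $\mathbb E\varepsilon_x=0$,
$$\mathbb E[a_x\varepsilon_x\mid S,F]=\sum_{k\ge0}\big(f(k)-f(1)\big)(k-1)\frac{e^{-1}}{k!}\le\frac{f(2)-f(1)}{2e}\le0,$$
because no term of the series is positive. When $0\le S\le1$, we have $f(1)-f(2)=e^{-S}(1-e^{-2/d^2})\ge e^{-1}d^{-2}$. As $\mathbb P(F)=e^{-1}$, it follows that
$$\mathbb E[a_x\varepsilon_x\mathbf 1_F]\le-\frac1{6e^3d^2}.$$
Fewer than $4d^2$ pixels $x$ have a patch meeting that of $x_0'$, and for them $\mathbb E|a_x\varepsilon_x|\le1$. Since $\alpha>\alpha_0$ gives $d^4=o(D^2)$,
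$$\|R\|_2\ge-\mathbb E[R\mathbf 1_F]\ge\Big(1-\frac{4d^2}{D^2}\Big)\frac1{6e^3d^2}-\frac{4d^2}{D^2}=\frac{1-o(1)}{6e^3d^2}.$$
Squaring proves (ii). ∎
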